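# Theory Revision with Queries: Short Proofs for Horn and Read-Once Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

In theory revision, a learner holds a nearly correct Boolean formula and repairs it by asking membership and equivalence queries. Goldsmith, Sloan, Szörényi and Turán proved that a Horn sentence with $m$ clauses, at distance $e$ from the target in the deletions-only model, can be revised with $O(m^3e+m^4)$ queries. We give a self-contained proof that needs one lemma and yields the better bound $O(m^2e+m^3)$. The revision algorithm is the classical Horn learning algorithm, started from a suitably sorted list. We also give a short proof of the same authors' $O(e\log n)$ bound for read-once formulas on $n$ variables, using one ordinary binary search per counterexample.

## 1 Introduction

A rule base with a few mistakes in it is still worth a great deal. The cost of repairing it should reflect the number of mistakes, and should have little to do with the number of attributes that the rules mention. Goldsmith, Sloan, Szörényi and Turán [7] established this for Horn sentences, when the repairs are deletions and the cost is measured in queries. Their main theorem says that $O(m^3e+m^4)$ queries suffice, where $m$ is the number of clauses and $e$ is the number of deletions needed. The number of variables does not enter.

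We show that one can obtain this result without adding any step to the usual method for learning Horn sentences from scratch. That method keeps a list of sets, and uses each negative counterexample to shrink the first set it can. We fill the list in advance with sets read off from the initial theory, *smallest first*. The invariant that limits how many sets are ever shrunk then also limits their sizes, and the query bound follows.

### 1.1 Overview of this Paper

Section 2 compares our arguments with the earlier ones, and Section 3 fixes the model. Section 4 proves the Horn revision theorem, with a factor of $m$ to spare. Section 5, which is independent of Section 4, proves the read-once revision theorem of [7]. No outside result is used in either proof.

## 2 Previous Work

The query model is Angluin's [1], and the analysis of revision in terms of syntactic distance goes back to Mooney [8]. Angluin, Frazier and Pitt [2] gave the algorithm for learning Horn sentences on which both [7] and this paper are built. The ordered list, the rule of shrinking the first eligible entry, and the invariant in our Lemma 1, together with the induction that proves it, are theirs. We compute the heads of the hypothesis from a stored set of positive examples, as Arias and Balcázar [3] do in their simplified analysis of that algorithm. The bounds in [2, 3] grow with the number of variables.

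The closest work is [7, Theorem 15]. There the dependence on the number of variables is removed by passing each negative counterexample through a subroutine, ShrinkExample. It sweeps the initial theory repeatedly, at a cost of $O(m^2)$ queries, using a modified intersection that is itself computed by forward chaining. The analysis goes through thirteen auxiliary statements. We keep the underlying observation of [7] that a useful body consists of variables from one initial body together with initial heads. What is new here is the sorted initial list and the count by sizes. With these, the subroutine and the modified intersection disappear, as does the need to track which target clause a hypothesis body belongs to.

For read-once formulas, [7, Theorem 23] finds the maximal constant subformulas of the target one at a time, and so do we. The search in [7] is a recursion on half-size subformulas, with path sensitization and two kinds of binary search, one of them weighted. We replace it by the standard binary search for a relevant variable (see, e.g., Blum, Hellerstein and Littlestone [4]). Our contribution is the order in which the variables are searched.

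Later work includes the revision of special Horn classes when additions are allowed [5], a survey [6], and Szörényi's dissertation [9]. We are not aware of an earlier improvement of the deletions-only bound for general Horn sentences.

## 3 Preliminaries

Let $V$ be the set of variables. An *instance* is a truth assignment, identified with the set $x\subseteq V$ of its true variables. It is *positive* if it satisfies the unknown target $\psi$, and *negative* otherwise. The membership query $\mathrm{MQ}(x)$ returns $\psi(x)$. The equivalence query $\mathrm{EQ}(h)$ either confirms that $h\equiv\psi$ or returns a *counterexample* $x$ with $h(x)\ne\psi(x)$.

We write a Horn clause as $A\to a$, with *body* $A\subseteq V$ and *head* $a\in V\cup\{\mathbf F\}$. The symbol $\mathbf F$ stands for false and belongs to no instance. A *Horn sentence* is a conjunction of such clauses. A set $s\subseteq V\cup\{\mathbf F\}$ *covers* $A\to a$ if $A\subseteq s$, and *falsifies* it if in addition $a\notin s$.

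### 3.1 The revision model

The learner is given an initial formula $\varphi$. In the *deletions-only* model, one revision replaces one occurrence of a variable by 0 or 1. The *revision distance* $e$ is the least number of revisions that turn $\varphi$ into a formula equivalent to the target, and we take $\psi$ to be a formula obtained by $e$ revisions. The learner does not know $e$.

As in [7], the hypotheses of the Horn algorithm, including the final one, are Horn sentences. (If the answer is wanted as a syntactic revision of $\varphi$, one can be found afterwards by exhaustive search, with no further queries.) The hypotheses of the read-once algorithm are revisions of $\varphi$.

## 4 Revising Horn Sentences

Let the initial theory and its set of possible heads be

$$\varphi=\bigwedge_{i=1}^m (B_i\to b_i),\qquad H=\{b_1,\dots,b_m,\mathbf F\}.$$

A revision removes a clause, removes a variable from a body, or changes a head to $\mathbf F$. Hence the target clauses are $C_i=(A_i\to a_i)$, for $i$ in some $I\subseteq\{1,\dots,m\}$, where

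$$A_i\subseteq B_i,\qquad a_i\in H,\qquad \sum_{i\in I}|B_i\setminus A_i|\le e. \tag{1}$$

### 4.1 The algorithm

The algorithm keeps a list of sets $s_k$ and the set $P$ of positive counterexamples received so far. The list is sorted once, at the start, and its entries keep their positions when they shrink.

**Algorithm 1** SortedHorn($\varphi$).

1. Let $s_1,\dots,s_{m(m+1)}$ consist of $m+1$ copies of each of the $m$ sets $B_i\cup H$, in order of nondecreasing size. Let $P=\emptyset$.
2. Let $h$ be the conjunction of all clauses $s_k\to v$, with $v\in H\setminus s_k$, that no member of $P$ falsifies.
3. Ask $\mathrm{EQ}(h)$. If $h$ is correct, return it. Otherwise let $x$ be the counterexample.
4. If $x$ is positive, add it to $P$.
5. If $x$ is negative, find the least $k$ such that $s_k\not\subseteq x$ and $\mathrm{MQ}(s_k\cap x)=0$, and replace $s_k$ by $s_k\cap x$. (Equal entries share one query.)
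6. Go to Line 2.

Call an entry *used* once Line 5 has changed it. A used entry is a negative instance, so it falsifies some target clause. An unused entry contains $H$, so it falsifies no target clause and contributes nothing to $h$.

### 4.2 An example run

This subsection is only illustrative. We take the formulas from the example in [7], writing $j$ for the $j$th variable:

$$\varphi=(123\to4)(24\to1)(24\to5),\qquad \psi=(123\to4)(24\to1)(2\to5).$$

Here $H=145\mathbf F$. The list starts with eight copies of $1245\mathbf F$, followed by four copies of $12345\mathbf F$, and the first hypothesis is the empty conjunction. One possible run follows, with clauses that share a body grouped together.

| Counterexample | Action | Next hypothesis |
|---|---|---|
| $1235$, negative | $125$ is positive; set $s_9=1235$ | $(1235\to4,\mathbf F)$ |
| $23$, negative | set $s_1=2$ | $(2\to1,4,5,\mathbf F)(1235\to4,\mathbf F)$ |
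| $25$, positive | add to $P$ | $(2\to5)(1235\to4,\mathbf F)$ |
| $12345$, positive | add to $P$ | $(2\to5)(1235\to4)$ |
| $2345$, negative | $s_1\subseteq x$; set $s_2=245$ | $(2\to5)(245\to1)(1235\to4)$ |

The last hypothesis is equivalent to $\psi$.

To see why the order matters, let $\varphi=\psi=(1\to\mathbf F)(12\cdots n\to\mathbf F)$. With the long sets first, an adversary could give $n$ counterexamples, dropping one variable at a time. With the short sets first, one counterexample ends the run.

### 4.3 Correctness and query complexity

**Lemma 1** *At all times, an entry that falsifies a target clause is the first entry in the list that covers that clause.*

**Proof.** Initially no entry falsifies a target clause. Consider a step that replaces $s_k$ by $s_k\cap x$. Shrinking a set cannot make it cover a new clause, so the statement stays true for the other entries.

Suppose that $s_k\cap x$ falsifies the target clause $C=(A\to a)$. Then $s_k$ and $x$ both cover $C$, and at least one of them falsifies it. If $s_k$ does, we are done by induction. So let $x$ falsify $C$, and suppose that $s_j$ covers $C$ for some $j<k$.

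The instance $s_j\cap x$ falsifies $C$, so it is negative. Since Line 5 passed over $j$, we must have $s_j\subseteq x$. Thus $a\in H\setminus s_j$, and $x$ falsifies the clause $s_j\to a$. This clause is a consequence of $C$, so no member of $P$ falsifies it, and it belongs to $h$. But a negative counterexample satisfies $h$, a contradiction. □

**Theorem 2** *Algorithm* SortedHorn *revises any Horn sentence with $m$ clauses in the deletions-only model, in polynomial time, using $O(me+m^2)$ equivalence queries and $O(m^2e+m^3)$ membership queries, where $e$ is the revision distance.*

**Proof.** By Lemma 1, no two entries falsify the same target clause. Hence at most $m$ entries are ever used, and *an unused copy of every $B_i\cup H$ is always present*.

In particular, Line 5 always finds an index. Indeed, a negative $x$ falsifies some $C_i$. Then $(B_i\cup H)\cap x$ also falsifies $C_i$, and $B_i\cup H\not\subseteq x$ because $\mathbf F\notin x$. The algorithm stops only with a correct hypothesis, so it remains to count the counterexamples.

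*Positive counterexamples.* Each one falsifies a clause $s_k\to v$ of $h$, with $s_k$ used and $v\in H$. It stays in $P$ and continues to falsify $s_k\to v$ as $s_k$ shrinks, so the pair $(k,v)$ never contributes a clause again. Thus there are at most $m(m+1)$ positive counterexamples.

*Negative counterexamples.* At any time, a used entry $s_k$ falsifies some $C_i$. An unused copy of $B_i\cup H$ covers $C_i$, so by Lemma 1 it comes after $s_k$. Because the list was sorted, the initial value of $s_k$ was no larger than $B_i\cup H$. Both of those sets contain $H$, and $s_k$ has only shrunk since. Together with $A_i\subseteq s_k$, this gives

$$|A_i\setminus H|\ \le\ |s_k\setminus H|\ \le\ |B_i\setminus H|. \tag{2}$$

By (1), the intervals in (2), taken over all $i\in I$, contain at most $e+m$ integers. So once $s_k$ is used, $|s_k\setminus H|$ can drop at most $e+m-1$ times. Also $|s_k\cap H|$ can drop at most $m$ times, since $\mathbf F\notin s_k$. Every change to $s_k$ lowers at least one of these two numbers, and neither ever rises. Counting its first use, $s_k$ therefore changes at most $e+2m$ times. Thus there are at most $m(e+2m)$ negative counterexamples.

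The list holds at most $2m$ distinct sets, namely at most $m$ used entries and the sets $B_i\cup H$. So each execution of Line 5 asks at most $2m$ queries. Altogether we ask at most $m(e+3m+1)+1$ equivalence queries and $2m^2(e+2m)$ membership queries. Each round takes polynomial time, and $e$ is at most the size of $\varphi$. □

## 5 Revising Read-Once Formulas

### 5.1 Finding a maximal constant subformula

A *read-once formula* is a binary tree of $\wedge$ and $\vee$ gates, possibly with negations, in which no variable labels two leaves. Let $\varphi$ be such a formula on $n$ variables. We push the negations to the leaves, rename the negated variables, and simplify away any constants. Apart from the trivial case of a constant formula, we may thus assume that $\varphi$ has neither negations nor constants.

Every revision $\theta$ of $\varphi$ is then a monotone formula on the same tree. Write $\theta_u$ for its subformula at node $u$. Call $u$ *maximal constant* if the target subformula $\psi_u$ computes a constant, and this holds for no proper ancestor of $u$.

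**Lemma 3** *Let $\theta$ be obtained from $\varphi$ by fixing only variables on which $\psi$ does not depend. Given $x$ with $\theta(x)\neq\psi(x)=c$, one can find, with at most $1+\lceil\log_2 n\rceil$ membership queries, a maximal constant node $u$ such that $\psi_u\equiv c$ and $\theta_u(x)\ne c$.*

**Proof.** Assume $c=1$; the other case follows by exchanging $0$ with $1$ and $\wedge$ with $\vee$. Remove from $x$ the variables fixed in $\theta$, which changes neither $\psi(x)$ nor any $\theta_u(x)$. If $\mathrm{MQ}(\emptyset)=1$, then $\psi\equiv1$ and we return the root. So assume $\psi(\emptyset)=0$.

For $v\in x$, let $g(v)$ be the lowest ancestor of the leaf $v$ at which $\theta$ has value 0 on $x$. It exists because $\theta(x)=0$. Its child on the side of $v$ has value 1, so $g(v)$ is an $\wedge$ gate whose other child has value 0.

List $x$ as $v_1,\dots,v_r$ in order of nondecreasing distance of $g(v)$ from the root, and put $y_j=\{v_1,\dots,v_j\}$. Since $\psi(y_0)=0$ and $\psi(y_r)=1$, binary search finds, with at most $\lceil\log_2 n\rceil$ queries, an index $j$ such that

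$$\psi(y_{j-1})=0,\qquad \psi(y_j)=1.$$

Return the child $u$ of $g(v_j)$ with $\theta_u(x)=0$.

Since $v_j$ occurs only once, every node of $\psi$ on the path from $v_j$ to the root changes from 0 to 1 between $y_{j-1}$ and $y_j$. Hence no proper ancestor of $u$ is constant. Also $\psi_u(y_j)=1$, because the parent of $u$ is an $\wedge$ gate on that path.

Finally, if $w\in x$ lies below $u$, then $g(w)$ is at or below $u$, since $\theta_u(x)=0$. Thus $w$ comes after $v_j$ in the order. So $y_j$ contains no variable below $u$, and $\psi_u(\emptyset)=\psi_u(y_j)=1$. By monotonicity, $\psi_u\equiv1$. □

### 5.2 The revision algorithm

**Theorem 4** *Any read-once formula on $n$ variables can be revised in the deletions-only model, in polynomial time, using at most $e+1$ equivalence queries and $e(1+\lceil\log_2 n\rceil)$ membership queries, where $e$ is the revision distance.*

**Proof.** Start with $\theta=\varphi$. While $\mathrm{EQ}(\theta)$ returns a counterexample, obtain $u$ and $c$ from Lemma 3, and in $\theta$ fix every variable of the subtree at $u$ to $c$. The target does not depend on these variables, so the lemma remains applicable.

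The subtrees at the maximal constant nodes are disjoint. Hence $\theta_u\equiv\psi_u$ from this step on, and $u$ is never returned again. Each of these subtrees contains one of the $e$ variables fixed in $\psi$, since no subformula of $\varphi$ is constant. So there are at most $e$ counterexamples, and each is processed in polynomial time. □

## 6 Concluding Remarks

In both proofs the initial theory supplies an order, and a standard search carried out in that order does the rest. The Horn argument relies on the inclusion $A_i\subseteq B_i$, which makes an unused entry cover each target clause. That inclusion fails when variables may be added to bodies, so our method does not settle the question, raised in [7], of revising arbitrary Horn sentences under both additions and deletions. We also do not know whether the bound $O(m^2e+m^3)$ is optimal.
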